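# Continuous Policy and Value Iteration with Controlled Diffusion: Global Regularity and Convergence for Sigmoid Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuous policy–value iteration of Feng, Shao and Wang, the policy follows Langevin dynamics and the value is updated at the same time. When the diffusion is controlled, the Hessian of the value drives the policy, and even global existence of the iteration is in question. We prove global existence and uniqueness of regular solutions for uniformly elliptic problems on $\mathbb R^d$ whose drift and covariance are bounded, Lipschitz, and affine in coordinatewise sigmoids of the control, under derivative bounds on the reward. The dimension, discount rate, temperature and strength of the diffusion control are arbitrary. The proof shows that the time integral of the value iterates solves a convex Bellman equation with random memory. If the reward is also strongly concave in the geometry of the sigmoids, the value converges uniformly and exponentially at zero temperature, and both policy and value converge locally, in mean, under every vanishing temperature schedule. Plain concavity, which allows bang–bang optima, gives the value error $O(\log\tau/\tau)$ at zero temperature. We need no small-gain condition and no assumption on the iterates.

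**Keywords.** Hamilton–Jacobi–Bellman equation; Controlled diffusion; Policy gradient; Langevin dynamics; Evans–Krylov theorem; Schauder estimates.

## 1 Introduction

Iterative methods for stochastic control are best understood when only the drift is controlled. See Kerimkulov et al. (2020) and Huang et al. (2025) for policy iteration, and Reisinger et al. (2023) and Sethi et al. (2025) for gradient methods. In that case the policy update uses one derivative of the value, while policy evaluation gains two. With controlled diffusion the update uses both.

Recent preprints treat policy iteration with exact evaluation for controlled diffusion (arXiv:2612.40236, arXiv:2612.43583). Less is known about gradient updates. Zhou and Lu (2023) assume uniform derivative bounds on the policy iterates, and arXiv:2612.14350 obtains such bounds for a proximal method under smallness conditions.

Feng and Wang (2026) replace exact evaluation by a simultaneous evolution of policy and value. Feng, Shao and Wang (2026) carry this scheme to classical controls, where one Brownian motion perturbs the policy at all states and the value becomes random. They prove exponential convergence from coupling bounds, moment bounds on the iterates, and a small-gain inequality involving the discount rate. They check the bounds in a linear–quadratic model with uncontrolled diffusion. As they note, the equations for the value and its first two derivatives involve the third and fourth derivatives. Moreover, their concavity condition (H3), imposed for all Hessians, makes the covariance affine on $\mathbb R^n$ and hence independent of the control.

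This paper gives an unconditional theory of the same iteration for generators of the form
$$L^u=L_0+\sum_{i=1}^n\phi_i(u_i)L_i .$$
Here the $L_i$ are second-order operators with bounded Lipschitz coefficients, $L^u$ is uniformly elliptic, and the $\phi_i$ are sigmoids such as $\tanh$. Under derivative bounds on the reward, and without concavity, Theorem 6 shows that the iteration has a unique global regular solution at every temperature. Under a strong concavity condition with constant $\kappa>0$, Theorem 11 proves convergence for every discount rate $\beta>0$ and every vanishing temperature schedule. At zero temperature the value converges uniformly, at every exponential rate below $\min\{\beta,\kappa\}$. Theorem 12 covers $\kappa=0$. The class contains fully nonlinear problems of every kind in an approximate sense: its Bellman operators are dense among uniformly elliptic Bellman operators with bounded Lipschitz coefficients (Proposition 14).

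The main idea is to integrate the value equation in the iteration time. The integral solves a *convex* Bellman equation, whose data are Itô integrals of earlier policies (Lemma 3). These data depend on second derivatives of the unknown, so they are not lower-order terms. However, convexity gives an estimate that is *linear* in the data, and we prove it in a norm that also controls stochastic integrals (Lemma 4). Gronwall's inequality then rules out blow-up.

Several ingredients have precedents.

- Reparametrized gradient flow was related to mirror descent by Amid and Warmuth (2020) and Li et al. (2022).
- Sums of critics appear in regularized value iteration (Vieillard et al., 2020), and Bai et al. (2026) relate a Newton flow of policies to static control problems.
- Lemma 4 combines the perturbation method of Safonov (1989) and Caffarelli (1989) with norms used for linear stochastic equations by Du and Liu (2019).
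- Our Lyapunov function adapts the analysis of policy mirror descent (Lan, 2023; Sethi et al., 2025), extended to one-step critics in discrete time by Liu et al. (2025).

Section 2 sets up the iteration and derives the Bellman equation. Section 3 proves global regularity, Section 4 proves convergence, and Section 5 gives examples.

## 2 Infinite Horizon Control Problem with Controlled Diffusion

The state in $\mathbb R^d$ follows $dX_t=b(X_t,u_t)dt+\sigma(X_t,u_t)dW_t$, with $X_0=x$ and $u_t\in\mathbb R^n$. For $\beta>0$, let
$$J(x,u)=\mathbb E\int_0^\infty e^{-\beta t}f(X_t,u_t)\,dt,\qquad V(x)=\sup_uJ(x,u).$$
The supremum is over controls in the weak formulation for which $J$ is defined. With $a=\sigma\sigma^\top$, the generator and the Hamiltonian are
$$L^uv=\tfrac12a(x,u):v_{xx}+b(x,u)\cdot v_x,\qquad \mathbf H[v](x,u)=f(x,u)+L^uv(x).$$

**Assumption 1.** There are constants $K\ge1$ and $\Gamma>0$ such that the following hold.

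(i) $L^u=L_0+\sum_{i=1}^n\phi_i(u_i)L_i$, where $L_iv=\frac12a_i(x):v_{xx}+b_i(x)\cdot v_x$. The coefficients $a_i,b_i$ are bounded by $K$ and $K$-Lipschitz, and $a(x,u)\succeq K^{-1}I$.

(ii) Each $\phi_i:\mathbb R\to(-1,1)$ is $C^3$, and
$$K^{-1}(1-\phi_i^2)\le\phi_i'\le K(1-\phi_i^2).$$
The function $\gamma_i=-\phi_i''/\phi_i'$ satisfies $|\gamma_i|\le\Gamma$ and $|\gamma_i'|\le K$.

(iii) The reward $f$ is $C^2$ in $u$. The functions $f(\cdot,0)$ and $\nabla_uf$ are bounded by $K$, both $f$ and $\nabla_uf$ are $K$-Lipschitz in $x$, and
$$|f_{u_iu_j}|\le K\,\phi_i'(u_i)/\phi_j'(u_j)\qquad\text{for all }i,j.$$

By symmetry, the last bound implies $|f_{u_iu_j}|\le K$. For $n=1$ it says nothing more.

Fix a deterministic, bounded, Lipschitz initial policy $u_0$. Its value $v^0=J(\cdot,u_0)$ solves $\beta v^0=\mathbf H[v^0](\cdot,u_0)$ and belongs to $C_b^{2+\alpha}$ for every $\alpha<1$. Let $\lambda(\tau)\ge0$ be deterministic, measurable and locally bounded. The iteration of Feng, Shao and Wang (2026) is
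$$
\begin{aligned}
du_\tau(x)&=\nabla_u\mathbf H[v^\tau](x,u_\tau(x))\,d\tau+\sqrt{2\lambda(\tau)}\,dB_\tau,\\
\partial_\tau v^\tau(x)&=-\beta v^\tau(x)+\mathbf H[v^\tau](x,u_\tau(x)).
\end{aligned}\tag{1}
$$
The $n$-dimensional Brownian motion $B$ is the same for all $x$. We use its augmented filtration.

For $z=(\tau,x)$, set $\mathsf d(z,z')=|\tau-\tau'|^{1/2}+|x-x'|$, and let $|\cdot|_{\alpha;Q}$ be the corresponding Hölder norm on a set $Q$. Write
$$\mathcal Jv=(v,v_x,v_{xx},\partial_\tau v),\qquad |v|_{2+\alpha;Q}=|\mathcal Jv|_{\alpha;Q}.$$
Closed balls are denoted by $\mathbb B_\ell(x)$, and $Q_\ell(z)=[\tau-\ell^2,\tau]\times\mathbb B_\ell(x)$.

**Definition 2.** A *classical solution* is an adapted pair $(u,v)$ such that, almost surely, $u$ and $\mathcal Jv$ are continuous and (1) holds at every point. It is *regular* if, for some $\alpha\in(0,1)$ and all finite $T,p\ge1$,
$$\sup_x\mathbb E\Big[|u|^p_{\alpha;[0,T]\times\mathbb B_1(x)}+|v|^p_{2+\alpha;[0,T]\times\mathbb B_1(x)}\Big]<\infty.\tag{2}$$

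Introduce
$$Y_i(s)=\int_0^s\frac{dt}{\phi_i'(t)},\qquad Y(u)=(Y_i(u_i))_{i\le n},\qquad \Psi(y)=\sum_i\int_0^{y_i}\phi_i(Y_i^{-1}(t))\,dt.$$
The map $Y$ is a diffeomorphism of $\mathbb R^n$ with Lipschitz inverse. The function $\Psi$ is convex and Lipschitz, $\Psi(0)=0$, and $\nabla\Psi(Y(u))=\phi(u):=(\phi_i(u_i))_{i\le n}$. Put $\mathbf L=(L_1,\dots,L_n)$.

**Lemma 3.** *Let $(u,v)$ be a classical solution, possibly up to a stopping time. Set $y_\tau=Y(u_\tau)$ and $Z^\tau=\int_0^\tau(v^s-v^0)\,ds$. Then*
$$y=\mathbf LZ+m,\qquad \partial_\tau Z=(L_0-\beta)Z+\Psi(\mathbf LZ+m)+r,\tag{3}$$
*where $m,r$ are continuous fields which satisfy, for each $x$,*
$$
\begin{aligned}
m^i_\tau&=y_0^i+\tau L_iv^0+M^i_\tau,\\
r_\tau&=-\Psi(y_0)+\tau(L_0-\beta)v^0+\int_0^\tau(f-n\lambda)\,ds-\sum_i\int_0^\tau\phi_i\,dM^i_s,\\
M^i_\tau&=\int_0^\tau\frac{f_{u_i}+\lambda\gamma_i}{\phi_i'}\,ds+\int_0^\tau\frac{\sqrt{2\lambda}}{\phi_i'}\,dB^i_s .
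\end{aligned}\tag{4}
$$
*The integrands are evaluated at $(s,x,u_s(x))$.*

*Proof.* Define $m$ and $r$ by (3), so that they are continuous. We have $\partial_{u_i}\mathbf H[v]=f_{u_i}+\phi_i'L_iv$ and $Y_i''=\gamma_i/\phi_i'$. Itô's formula gives
$$dy^i=L_iv\,d\tau+dM^i,$$
which is the formula for $m$. Since $\partial_{ii}\Psi(y)=(\phi_i')^2$, a second application gives
$$d\Psi(y)=\sum_i\phi_iL_iv\,d\tau+\sum_i\phi_i\,dM^i+n\lambda\,d\tau.$$
Use this to eliminate $\sum_i\phi_iL_iv$ from
$$\partial_\tau Z=v^\tau-v^0=\int_0^\tau\Big((L_0-\beta)v^s+\sum_i\phi_iL_iv^s+f\Big)ds.$$
The result is the formula for $r$. ∎

Equation (3) is convex in $Z_{xx}$, and the integrands in (4) contain no derivative of $v^s$. For $\tau<0$ we set $Z=0$, $y=m=y_0$ and $r=-\Psi(y_0)$. Then (3) still holds and $\mathcal JZ$ is continuous across $\tau=0$.

## 3 Regularity analysis

Fix $T<\infty$. In this section, constants may depend on $d,n,K,\beta,\phi,T,p$, on $\sup_{[0,T]}\lambda$, and on the norms of $u_0,v^0$. A *polynomial* means a multiple of $\tau$ plus a polynomial of degree at most two in $x$. We use three standard results.

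**(F1) The Evans–Krylov theorem** (Evans, 1982; Krylov, 1983; Wang, 1992, Theorem 4.13). Let $\mathcal G$ be a convex, uniformly elliptic function of a symmetric matrix, with $\mathcal G(0)=0$. For continuous data on the parabolic boundary of $Q_\ell(z)$, the equation $\partial_\tau h=\mathcal G(h_{xx})$ has a classical solution. There is a polynomial $P$ with
$$\sup_{Q_{\theta\ell}(z)}|h-P|\le C\theta^{2+\bar\alpha}\sup_{Q_\ell(z)}|h|,\qquad 0<\theta\le\tfrac12.$$
The constants $C$ and $\bar\alpha\in(0,1)$ depend only on $d$ and the ellipticity constants.

Take $\bar\alpha$ for the ellipticity constants of $\frac12a$. Fix $0<\alpha<\alpha_1<\bar\alpha$, and take any $p$ with $p\min\{\alpha,\alpha_1-\alpha\}>d+2$.

**(F2) Linear estimates** (Ladyženskaja et al., 1968, Chapter IV). For Hölder continuous $u$, the operator $\mathcal P=\partial_\tau+\beta-L^u$ has the usual Schauder and $W^{1,2}_2$ theory. Locally, let $U_j=[0,t]\times\mathbb B_j(x)$ with $t\le T$, and let $A\ge1+|u|_{\alpha;U_2}$. For some fixed $q$,
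$$
\begin{aligned}
|\varphi|_{2+\alpha;U_1}&\le CA^q\Big(|\mathcal P\varphi|_{\alpha;U_2}+\sup_{U_2}|\varphi|+\|\varphi(0,\cdot)\|_{C^{2+\alpha}(\mathbb B_2(x))}\Big),\\
\|\mathcal J\varphi\|_{L^2(U_1)}&\le CA^q\big(\|\mathcal P\varphi\|_{L^2(U_2)}+\|\varphi\|_{L^2(U_2)}\big)\qquad\text{if }\varphi(0,\cdot)=0.
\end{aligned}
$$
The polynomial dependence on $A$ follows by rescaling cylinders of radius $\frac12A^{-1/\alpha}$, on which the rescaled coefficients have bounded Hölder norms. These estimates hold for any Hölder exponent in $(0,1)$.

**(F3) Kolmogorov's criterion.** For $\varepsilon\in[0,1]$, let $\omega(\ell)=\max\{\ell^{\alpha_1},\varepsilon\ell^\alpha\}$. Then
$$\theta^{\alpha_1}\omega(\ell)\le\omega(\theta\ell)\le\theta^\alpha\omega(\ell),\qquad 0<\theta\le1.\tag{5}$$
Write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. For a continuous random field on $(-\infty,t]\times\mathbb R^d$, define
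$$[\![\varphi]\!]_t=\sup_z\|\varphi(z)\|_p+\sup_{0<\mathsf d(z,z')\le1}\frac{\|\varphi(z)-\varphi(z')\|_p}{\omega(\mathsf d(z,z'))}.$$
Dyadic chaining gives, for $\ell\le1$ and uniformly in $\varepsilon$,
$$\big\|\operatorname{osc}_{Q_\ell(z)}\varphi\big\|_p\le C[\![\varphi]\!]_t\sum_{j\ge0}2^{j(d+2)/p}\omega(2^{-j}\ell)\le C\omega(\ell)[\![\varphi]\!]_t.\tag{6}$$
When $\varepsilon=0$, it also gives $\big\|\,|\varphi|_{\alpha;Q_1(z)}\big\|_p\le C[\![\varphi]\!]_t$.

Passing to pathwise Hölder norms loses part of the exponent, which would prevent a Gronwall argument. Inequality (6) loses nothing. We therefore estimate (3) directly in $[\![\cdot]\!]_t$.

**Lemma 4.** *Let $0\le t\le T$. Suppose that $\mathcal JZ,m,r$ are continuous random fields on $(-\infty,t]\times\mathbb R^d$ satisfying the second equation in (3). Suppose also that $Z=0$ for $\tau\le0$ and $[\![\mathcal JZ]\!]_t<\infty$. Then*
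$$[\![\mathcal JZ]\!]_t\le C\big([\![m]\!]_t+[\![r]\!]_t\big),$$
*with $C$ independent of $t$, $\varepsilon$ and the probability space.*

*Proof.* Put $S(t)=[\![\mathcal JZ]\!]_t$ and $N(t)=[\![m]\!]_t+[\![r]\!]_t$. Define
$$\Theta(z,\ell)=\ell^{-2}\min_P\sup_{Q_\ell(z)}|Z-P|,\qquad E=\sup_{z,\ \ell\le1}\frac{\|\Theta(z,\ell)\|_p}{\omega(\ell)},\qquad I=\sup_z\Big\|\sup_{Q_1(z)}|Z|\Big\|_p,$$
where $P$ ranges over polynomials. Integrating $\partial_\tau Z$ in time and using (6), we get
$$I\le C\int_0^tS(s)\,ds.\tag{7}$$

*Step 1: $S(t)\le C_1(E+I)$.* By equivalence of norms and scaling, polynomials satisfy, for $\ell'\le\ell\le1$,
$$|\mathcal JP(z)|\le C\ell^{-2}\sup_{Q_\ell(z)}|P|,\qquad \sup_{Q_\ell(z)}|P|\le C(\ell/\ell')^2\sup_{Q_{\ell'}(z)}|P|.\tag{8}$$
Let $\Pi_z$ be the Taylor polynomial of $Z$ at $z$, and let $P_j$ attain the minimum in $\Theta(z,2^{-j}\ell)$. By (8) and Taylor's theorem, $P_j\to\Pi_z$. Applying (8) to $P_j-P_{j+1}$ and summing gives
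$$\sup_{Q_\ell(z)}|Z-\Pi_z|\le C\ell^2\sum_{j\ge0}\Theta(z,2^{-j}\ell).$$
By (5), the $L^p$ norm of the left side is at most $C\ell^2\omega(\ell)E$. The choice $\ell=1$ yields $\|\mathcal JZ(z)\|_p\le C(E+I)$.

Now let $\ell=\mathsf d(z,z')\le\frac12$, with $z'$ not later than $z$. Then $Q_\ell(z')\subset Q_{2\ell}(z)$, and
$$\mathcal JZ(z')-\mathcal JZ(z)=\mathcal J(\Pi_{z'}-\Pi_z)(z')+\big(\mathcal J\Pi_z(z')-\mathcal J\Pi_z(z)\big).$$
By (8), the first term has $L^p$ norm at most $C\omega(\ell)E$. The second is bounded by $C\ell|\mathcal JZ(z)|$. This proves Step 1.

*Step 2: a pathwise decay estimate.* Fix an outcome, a point $z_0=(\tau_0,x_0)$, and $Q=Q_\ell(z_0)$ with $\ell\le1$. Put $\bar y=(\mathbf LZ+m)(z_0)$ and
$$\mathcal G(X)=\tfrac12a_0(x_0):X+\Psi\big(\bar y+\tfrac12(a_i(x_0):X)_{i\le n}\big)-\Psi(\bar y).$$
This function is convex and vanishes at $0$. Its derivative at any $X$ equals $\frac12a(x_0,u)$ for some $u$. Hence its ellipticity constants do not depend on $\bar y$ or on the outcome.

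Let $\tilde Z=Z-\Pi_{z_0}$. Subtract (3) at $z_0$ from (3) at a point of $Q$. Since $\Psi$ and the coefficients are Lipschitz,
$$|\partial_\tau\tilde Z-\mathcal G(\tilde Z_{xx})|\le\eta:=C\Big(\operatorname{osc}_Qm+\operatorname{osc}_Qr+\ell\sup_Q|\mathcal JZ|\Big)\quad\text{on }Q.$$
Here we used $\operatorname{osc}_QZ_x\le C\ell\sup_Q|\mathcal JZ|$. In the time direction, this follows by interpolating between the bounds for $Z^\tau-Z^{\tau_0}$ and for its Hessian.

Let $h$ be the solution in (F1) with boundary data $\tilde Z$. The maximum principle and Taylor's theorem give
$$|\tilde Z-h|\le\eta\ell^2,\qquad \sup_Q|h|\le\sup_Q|\tilde Z|\le C\ell^2\operatorname{osc}_Q\mathcal JZ.$$
Therefore
$$\Theta(z_0,\theta\ell)\le C\theta^{\bar\alpha}\operatorname{osc}_Q\mathcal JZ+\theta^{-2}\eta.$$

*Step 3: absorption.* Take $L^p$ norms and use (5) and (6):
$$\frac{\|\Theta(z_0,\theta\ell)\|_p}{\omega(\theta\ell)}\le C\theta^{\bar\alpha-\alpha_1}S(t)+C\theta^{-2-\alpha_1}\big(N(t)+\ell^{1-\alpha_1}S(t)\big).$$
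Choose $\theta$, and then $\ell_0$, so that the total coefficient of $S(t)$ is at most $1/(2C_1)$ for $\ell\le\ell_0$. Radii larger than $\theta\ell_0$ contribute at most $CI$ to $E$. Since $S(t)<\infty$, Step 1 and (7) give
$$S(t)\le CN(t)+C\int_0^tS(s)\,ds.$$
The same inequality holds at earlier times, and $N$ is nondecreasing. Gronwall's inequality completes the proof. ∎

We first construct the iteration for periodic data. In the next lemma, $v^0$ may be any function in $C_b^{2+\alpha_1}$.

**Lemma 5.** *Let Assumption 1 hold, and let $a_i,b_i,f,u_0,v^0$ be periodic in each coordinate of $x$, with a common period. Then (1) has a global regular solution. It satisfies (2), also with $Y(u)$ in place of $u$, with bounds independent of the period.*

*Proof. Step 1: local solutions.* Fix a path of $\xi_\tau=\int_0^\tau\sqrt{2\lambda}\,dB$. Almost every path is locally $\alpha/2$-Hölder. Given data in $C^\alpha\times C^{2+\alpha}$ at time $\tau_0$, consider the periodic fields on $[\tau_0,\tau_0+h]\times\mathbb R^d$ that start at $u_{\tau_0}$ and satisfy
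$$|u-u_{\tau_0}-\xi+\xi_{\tau_0}|_\alpha\le1.$$
They form a complete metric space in the $L^2$ distance over one period.

For such $u$, solve the linear equation for $v$ in (1), and set
$$(\mathcal Tu)_\tau=u_{\tau_0}+\int_{\tau_0}^\tau\nabla_u\mathbf H[v^s](\cdot,u_s)\,ds+\xi_\tau-\xi_{\tau_0}.$$
By the Schauder estimate, the integral has Hölder norm $O(h^{1/2})$. For two inputs $u,\tilde u$ we have
$$
\begin{aligned}
|(\partial_\tau+\beta-L^u)(v-\tilde v)|&\le C(1+|\mathcal J\tilde v|)\,|u-\tilde u|,\\
|\nabla_u\mathbf H[v](\cdot,u)-\nabla_u\mathbf H[\tilde v](\cdot,\tilde u)|&\le C(1+|\mathcal J\tilde v|)\,|u-\tilde u|+C|\mathcal J(v-\tilde v)|.
\end{aligned}\tag{9}
$$
By the $W^{1,2}_2$ estimate, $\mathcal T$ has Lipschitz constant $O(h)$. Thus $\mathcal T$ is a contraction of this space for small $h$, depending only on the norms of the data and of $\xi$. The same estimates give uniqueness among Hölder solutions.

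We obtain a maximal solution on an interval $[0,\zeta)$. A bound on $|u|_\alpha$ gives a bound on $|v|_{2+\alpha}$, so
$$\zeta<\infty\quad\Longrightarrow\quad |u|_{\alpha;[0,\tau]\times\mathbb R^d}\to\infty\ \text{ as }\tau\uparrow\zeta.\tag{10}$$

For fixed $\tau$ and $k$, consider the continuous paths $\xi|_{[0,\tau]}$ that admit a solution with $|u|_\alpha\le k$. By Arzelà–Ascoli and uniqueness, they form a closed set, on which the solution depends continuously on the path. Hence the solution is adapted. Also, for large $k$,
$$\zeta_k=T\wedge\sup\{\tau<\zeta:|u|_{\alpha;[0,\tau]\times\mathbb R^d}\le k\}$$
is a stopping time. We have $\zeta_k<\zeta$ and $\zeta_k\uparrow\zeta\wedge T$.

*Step 2: the memory is Lipschitz in $y$.* Apart from $f-n\lambda$, each integrand in (4) has the form $c/\phi_i'$. Here $c$ is $\sqrt{2\lambda}$, or $f_{u_i}+\lambda\gamma_i$, or one of these times $\phi_i$. By Assumption 1, $c$ is bounded, Lipschitz in $x$, and satisfies $|c_{u_j}|\le C\phi_i'/\phi_j'$. Since $\partial_{y_j}=\phi_j'\partial_{u_j}$, the derivatives
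$$\partial_{y_j}\frac c{\phi_i'}=\frac{\phi_j'}{\phi_i'}c_{u_j}+\mathbf 1_{\{i=j\}}\gamma_ic,\qquad \partial_{y_j}f=\phi_j'f_{u_j}$$
are bounded. The case $c=1$ shows that $1/\phi_i'\le C(1+|y|)$. Consequently every integrand $\varphi$ satisfies
$$|\varphi(x,u)|\le C(1+|y|),\qquad |\varphi(x,u)-\varphi(x',u')|\le C|y-y'|+C(1+|y|)|x-x'|,\tag{11}$$
where $y=Y(u)$ and $y'=Y(u')$.

*Step 3: the a priori bound.* Let $\hat m,\hat r$ be $m,r$ stopped at $\zeta_k$, and let $N(t)=[\![\hat m]\!]_t+[\![\hat r]\!]_t$. Take $\varepsilon>0$. Up to time $\zeta_k$, the fields $\mathcal JZ,y,m,r$ have deterministic $C^\alpha$ bounds. So all norms below are finite.

Since $\Psi(0)=0$, multiplying $(Z,m,r)$ by the indicator of an event preserves (3). Lemma 4 and $y=\mathbf LZ+m$ give, for each fixed $t$,
$$[\![\mathbf 1_{\{t\le\zeta_k\}}(\mathcal JZ,y)]\!]_t\le CN(t).\tag{12}$$
By (11) and (12), each stopped integrand at time $s$ has $L^p$ norm at most $C(1+N(s))$. For $|x-x'|\le1$, its spatial increment has norm at most $C(1+N(s))\,\omega(|x-x'|)$.

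Apply the Burkholder–Davis–Gundy and Minkowski inequalities to (4). Up to time $t$, the pointwise $L^p$ norms of $\hat m,\hat r$, and the norms of their spatial increments divided by $\omega$, are at most $C(1+\int_0^tN^2)^{1/2}$. With $q_1=2/(1-\alpha_1)$, their time increments have norm at most
$$C\Big(\int_{\tau'}^\tau(1+N^2)\,ds\Big)^{1/2}\le C|\tau-\tau'|^{\alpha_1/2}\Big(1+\int_0^tN^{q_1}ds\Big)^{1/q_1}.$$
It follows that
$$N(t)^{q_1}\le C+C\int_0^tN(s)^{q_1}ds.$$
Thus $N(T)\le C$, independently of $k$, $\varepsilon$ and the period. Letting $\varepsilon\downarrow0$ gives the same bound for $\varepsilon=0$.

*Step 4: no blow-up.* By (F3) and periodicity, $\mathbb E|(m,r)|^p_{\alpha;[0,\zeta_k]\times\mathbb R^d}$ is bounded in $k$. These norms increase with $k$, so they are almost surely bounded. Apply Lemma 4 to each such outcome, on a one-point probability space, with $\varepsilon=1$ and $t=\zeta_k$. It shows that the Hölder norms of $y$, and hence of $u=Y^{-1}(y)$, on $[0,\zeta_k]\times\mathbb R^d$ are bounded in $k$. By (10), $\zeta>T$ almost surely.

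Let $k\to\infty$ and then $\varepsilon\downarrow0$ in (12). This gives $[\![(\mathcal JZ,y)]\!]_T\le C$ with $\varepsilon=0$. By (F3), the local Hölder norms of $y$, $u$ and $v=v^0+\partial_\tau Z$ have $p$-th moments bounded independently of the period. Since $p$ can be arbitrarily large, the first estimate in (F2) gives (2). ∎

**Theorem 6.** *Under Assumption 1, for every $\beta>0$, every bounded Lipschitz $u_0$ and every locally bounded temperature $\lambda\ge0$, the iteration (1) has a unique regular solution on $[0,\infty)\times\mathbb R^d$. The bound (2) also holds with $Y(u)$ in place of $u$.*

*Proof.* We begin with a localization estimate. Let $R\in\mathbb N$. Suppose two pairs solve (1) on $[0,T]\times\mathbb B_{4R}(0)$, with the same noise and initial data. Let $A\ge1$ bound their $C^\alpha\times C^{2+\alpha}$ norms there, and set
$$\Delta_j(\tau)=\int_{\mathbb B_j(0)}\big(|u_\tau-\tilde u_\tau|^2+|v^\tau-\tilde v^\tau|^2\big)dx.$$
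The noise cancels, so both differences are the integrals of their time derivatives. Use (9) and the second estimate in (F2), squared and integrated over centers in $\mathbb B_{j+1}(0)$. For a fixed $q_2\ge1$ and $j+3\le4R$, this gives
$$\Delta_j(\tau)\le CA^{q_2}\int_0^\tau\Delta_{j+3}(s)\,ds.$$
After $R$ iterations,
$$\sup_{\tau\le T}\Delta_R(\tau)\le CA^2R^d\,\frac{(CA^{q_2})^R}{R!}.\tag{13}$$

For two regular solutions, let $A_R$ be one plus the sum of their norms on $[0,T]\times\mathbb B_{4R}(0)$, using the smaller Hölder exponent. By (2), $\mathbb EA_R^p\le C_pR^d$ for all $p$. The Borel–Cantelli lemma gives $A_R\le R^{1/(2q_2)}$ for all large $R$, almost surely. The right side of (13) then decays faster than any exponential in $R$. This proves uniqueness.

For existence, choose a smooth periodic map $\chi:\mathbb R^d\to\mathbb R^d$ equal to the identity on $\mathbb B_4(0)$. Replace $x$ by $R\chi(x/R)$ in $a_i,b_i,f,u_0,v^0$. The new data are periodic and have the same ellipticity constants. Their other bounds hold uniformly in $R$. Lemma 5 gives solutions $(u^R,v^R)$ with uniform moment bounds.

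The solutions with indices $R$ and $R+1$ solve the original system on $\mathbb B_{4R}(0)$. By (13) and the same Borel–Cantelli argument, the sequence converges almost surely in $C([0,T];L^2_{\rm loc})$. Its limit is adapted. By Fatou's lemma, the lower limits of the local Hölder norms satisfy the required moment bounds. On each ball, Arzelà–Ascoli then gives a subsequence along which $u^R$ and $\mathcal Jv^R$ converge uniformly. Hence the limit is a regular solution, and $T$ was arbitrary. ∎

The same argument shows that $Y(u)$ and $\mathcal Jv$ almost surely grow at most polynomially in $x$, locally uniformly in $\tau$. When $\lambda=0$, the solution is deterministic, and (2) bounds its Hölder norms on all of $[0,T]\times\mathbb R^d$.

We can now justify two properties that Feng, Shao and Wang (2026) derive under regularity assumptions on the iterates.

**Corollary 7.** *Under Assumption 1, almost surely $v^\tau$ is the payoff of the feedback strategy $(t,x)\mapsto u_{(\tau-t)^+}(x)$. In particular, $v^\tau\le V$. If $\lambda=0$, then $\partial_\tau v^\tau\ge0$, and the stationary feedback $u_\tau$ satisfies $v^\tau\le J(\cdot,u_\tau)\le V$.*

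*Proof.* Fix a realization of $B$. The state equation under the stated strategy has bounded continuous coefficients, so it has a weak solution $X$. By Itô's formula and polynomial growth,
$$e^{-\beta t}v^{(\tau-t)^+}(X_t)+\int_0^te^{-\beta s}f\big(X_s,u_{(\tau-s)^+}(X_s)\big)ds$$
is a martingale. Letting $t\to\infty$ proves the first claim.

If $\lambda=0$, the quotient $\varphi_h=(v^{\tau+h}-v^\tau)/h$ is bounded on $[0,T]\times\mathbb R^d$ and satisfies
$$(\partial_\tau+\beta-L^{u_{\tau+h}})\varphi_h=\frac{\mathbf H[v^\tau](\cdot,u_{\tau+h})-\mathbf H[v^\tau](\cdot,u_\tau)}h.$$
As $h\downarrow0$, the right side converges uniformly to $|\nabla_u\mathbf H|^2\ge0$. The initial value converges uniformly to $\partial_\tau v|_{\tau=0}=0$. The maximum principle gives $\partial_\tau v\ge0$. Thus $\beta v^\tau\le\mathbf H[v^\tau](\cdot,u_\tau)$, and Itô's formula gives $v^\tau\le J(\cdot,u_\tau)$. ∎

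## 4 Convergence analysis

**Assumption 8.** For some $\kappa\ge0$ and all $(x,u)$,
$$\nabla^2_{uu}f+\operatorname{diag}(\gamma_if_{u_i})\preceq-\kappa I.$$

At any critical point of $u\mapsto\mathbf H[v](x,u)$, the left side equals $\nabla^2_{uu}\mathbf H$. Thus this is a version of condition (H3) of Feng, Shao and Wang (2026) at critical points only. The Hamiltonian need not be concave in $u$.

In the variable $w=\phi(u)$, let $\psi(w)=\sum_i\psi_i(w_i)$ with $\psi_i'=Y_i\circ\phi_i^{-1}$, so that $\psi_i''=(\phi_i')^{-2}$. By the chain rule, Assumption 8 says exactly that $f+\kappa\psi$ is concave in $w$.

**Remark 9.** Concavity at critical points already forces the affine part of Assumption 1(i). Fix $x$ in a general problem, and suppose that $\mathsf g(u)=(b,\frac12a)(x,u)$ is a $C^2$ immersion. Suppose that, for every $\xi$, the function $f+\xi\cdot\mathsf g$ has a nonpositive Hessian at its critical points. Each $u$ is critical for some $\xi$, and stays critical when any vector $\nu$ normal to the immersion at $u$ is added to $\xi$. Hence $\nu\cdot\nabla^2\mathsf g(u)=0$, so the image of $\mathsf g$ lies in an affine space of dimension $n$. Our additional restriction is that the coordinates in this space are separate sigmoids, independent of $x$.

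Under Assumptions 1 and 8, $f$ is bounded above. The operator $\sup_u\mathbf H$ is convex, uniformly elliptic, and bounded at $v=0$. It is Lipschitz in $(v_x,v_{xx})$, and Lipschitz in $x$ with constant $C(1+|v_x|+|v_{xx}|)$. For such operators, the equation
$$\beta V=\sup_u\mathbf H[V](\cdot,u)\tag{14}$$
has a solution in $C_b^{2+\alpha'}$ for some $\alpha'>0$ (Safonov, 1989; Caffarelli, 1989). The usual verification argument identifies it with the value function.

We measure distances between controls by the Bregman divergence of $\psi$:
$$\mathcal D(\hat u,u)=\psi(\hat w)-\psi(w)-\nabla\psi(w)\cdot(\hat w-w)=\sum_i\int_{\hat u_i}^{u_i}\frac{\phi_i(s)-\phi_i(\hat u_i)}{\phi_i'(s)}\,ds\ge0.$$
By Assumption 1(ii), $(\operatorname{artanh}\phi_i)'\in[K^{-1},K]$, so $1/\phi_i'$ grows exponentially. Therefore, for $\hat u$ in a bounded set,
$$|u-\hat u|^2+|u-\hat u|^{d+1}\le C\,\mathcal D(\hat u,u).\tag{15}$$

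Let $\hat u$ be a bounded Borel feedback. The state equation under $\hat u$ has a weak solution $\hat X$ starting from $x$ (Krylov, 1980, Section 2.6). For $\delta>0$, define a probability measure and a number by
$$\mu_x(\varphi)=\delta\,\hat{\mathbb E}\int_0^\infty e^{-\delta t}\varphi(\hat X_t)\,dt,\qquad \hat\eta=\sup_{\mathbb R^d}\big(\beta V-\mathbf H[V](\cdot,\hat u)\big).$$
Write $g^\tau=V-v^\tau\ge0$ and $\Phi_\tau=\mu_x\big(g^\tau+\mathcal D(\hat u,u_\tau)\big)$.

**Lemma 10.** *Let Assumptions 1 and 8 hold. Let $\varrho$ be deterministic, measurable and locally bounded, with $\varrho(s)\le\min\{\beta-\delta,\ \kappa-2\Gamma^2\lambda(s)\}$. Put $\Lambda(\tau)=\exp\int_0^\tau\varrho(s)\,ds$. Then*
$$\Lambda(\tau)\Phi_\tau+\int_0^\tau\Lambda(s)\Big(\delta g^s(x)-\tfrac32n\lambda(s)-\hat\eta\Big)ds$$
*is a continuous supermartingale.*

*Proof.* For any $v$, the function $\mathbf H[v]+\kappa\psi$ is concave in $w$. Hence
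$$\nabla_u\mathcal D\cdot\nabla_u\mathbf H[v]=(w-\hat w)\cdot\nabla_w\mathbf H[v]\le\mathbf H[v](\cdot,u)-\mathbf H[v](\cdot,\hat u)-\kappa\mathcal D.\tag{16}$$

Next we bound the Itô correction. Let $D$ be the $i$-th summand of $\mathcal D$, as a function of $u_i$. Then $D''=1+\gamma_iD'$. For $u_i\ge\hat u_i$, the function $k=D'-\Gamma D$ satisfies $k'\le1$. So $((k^+)^2)'\le2k^+\le2D'$, which gives $k\le\sqrt{2D}$. The case $u_i\le\hat u_i$ is symmetric. Thus $|D'|\le\sqrt{2D}+\Gamma D$. Since $\Gamma\sqrt{2D}\le\frac12+\Gamma^2D$, we obtain
$$\Delta_u\mathcal D\le\tfrac32n+2\Gamma^2\mathcal D.\tag{17}$$

The value equation in (1) can be rewritten as
$$\partial_\tau g=(L^{\hat u}-\beta)g+\big(\beta V-\mathbf H[V](\cdot,\hat u)\big)-\big(\mathbf H[v](\cdot,u)-\mathbf H[v](\cdot,\hat u)\big).$$
The last bracket cancels the Hamiltonian difference in (16). By Itô's formula, (17), and $g,\mathcal D\ge0$, at each state we have
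$$d\big(\Lambda(g+\mathcal D)\big)\le\Lambda\big((L^{\hat u}-\delta)g+\hat\eta+\tfrac32n\lambda\big)d\tau+\Lambda\sqrt{2\lambda}\,\nabla_u\mathcal D\cdot dB.$$
Both $\mathcal D$ and $|\nabla_u\mathcal D|$ are at most $C(1+|Y(u)|)$. By Theorem 6, the stochastic integral is a martingale, and all terms have moments bounded uniformly in the state. We may therefore take conditional expectations and integrate against $\mu_x$.

Finally, Itô's formula along $\hat X$ gives
$$\mu_x\big((L^{\hat u}-\delta)g^s\big)=-\delta g^s(x).$$
This identity and the continuity of $\Phi$ are justified by polynomial growth. ∎

The cancellation in this proof is the reason no small-gain condition is needed.

**Theorem 11.** *Let Assumptions 1 and 8 hold with $\kappa>0$. Then (14) has a unique maximizer $u^*(x)$, which is bounded and Hölder continuous. Fix $0<\rho<\beta$ with $\rho\le\kappa$. Define $\mu_x$ using $\hat u=u^*$ and $\delta=\beta-\rho$, and set*
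$$C_0=\sup_{\mathbb R^d}\big(V-v^0+\mathcal D(u^*,u_0)\big),\qquad \mathcal E(s,\tau)=\exp\Big(-\int_s^\tau\min\{\rho,\ \kappa-2\Gamma^2\lambda(t)\}\,dt\Big).$$

*(i) For every temperature schedule, every $x$ and every $\tau$,*
$$
\begin{aligned}
&\mathbb E\,\mu_x\big(V-v^\tau+\mathcal D(u^*,u_\tau)\big)+(\beta-\rho)\int_0^\tau\mathcal E(s,\tau)\,\mathbb E[V(x)-v^s(x)]\,ds\\
&\qquad\le C_0\,\mathcal E(0,\tau)+\frac{3n}2\int_0^\tau\mathcal E(s,\tau)\lambda(s)\,ds.
\end{aligned}\tag{18}
$$

*(ii) If $\lambda=0$, then on all of $\mathbb R^d$,*
$$0\le V-J(\cdot,u_\tau)\le V-v^\tau\le\frac{\rho\,C_0}{(\beta-\rho)(e^{\rho\tau}-1)}.$$

*(iii) If $\lambda(\tau)\to0$, then for every ball $\mathbb B$,*
$$\mathbb E\|u_\tau-u^*\|^2_{L^2(\mathbb B)}+\mathbb E\sup_{\mathbb B}|V-v^\tau|\to0.$$

*(iv) If $\int_0^\infty e^{\rho\tau}\lambda(\tau)\,d\tau<\infty$, then almost surely, for every ball $\mathbb B$,*
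$$\|u_\tau-u^*\|^2_{L^2(\mathbb B)}+\|V-v^\tau\|_{L^1(\mathbb B)}=O(e^{-\rho\tau}),\qquad \sup_{\mathbb B}|V-v^\tau|=O(e^{-\rho\tau/(d+1)}).$$

*Proof.* Inequality (16), with $v=V$ and $u=0$, gives
$$\mathbf H[V](x,\hat u)\le\mathbf H[V](x,0)+C-\kappa\mathcal D(\hat u,0).$$
By Assumption 1(ii) and monotone convergence, $\mathcal D(\hat u,0)\to\infty$ as $|\hat u|\to\infty$. Hence maximizers exist and are bounded uniformly in $x$. In the variable $w$, the Hamiltonian is $\kappa K^{-2}$-strongly concave. Its gradient is Hölder in $x$, uniformly on compact subsets of $(-1,1)^n$. So the maximizer is unique and Hölder continuous. For $\hat u=u^*$ we have $\hat\eta=0$.

For (i), take expectations in Lemma 10 with $\varrho=\min\{\rho,\kappa-2\Gamma^2\lambda\}$, and divide by $\Lambda(\tau)$.

For (ii), we have $\mathcal E(s,\tau)=e^{-\rho(\tau-s)}$. By Corollary 7, $g^s\ge g^\tau$ for $s\le\tau$. Inserting this in (18) gives the last inequality, and Corollary 7 gives the others.

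For the remaining claims, fix $x$. The generator $L^{u^*}$ is uniformly elliptic with bounded Hölder coefficients. Its transition density is therefore continuous and positive (Friedman, 1964, Chapters 1–2). Thus $\mu_x$ has a density bounded below on $\mathbb B_1(x)$, and (15) gives
$$\int_{\mathbb B_1(x)}\big(g^\tau+|u_\tau-u^*|^2+|u_\tau-u^*|^{d+1}\big)\le C\Phi_\tau.\tag{19}$$
By (1) and (14),
$$(\partial_\tau+\beta-L^{u_\tau})g=\mathbf H[V](\cdot,u^*)-\mathbf H[V](\cdot,u_\tau)\in\big[0,\ C|u_\tau-u^*|\big].\tag{20}$$

The local maximum principle (Lieberman, 1996, Chapter VII) bounds a nonnegative subsolution on $Q_{1/2}$ by its $L^1(Q_1)$ norm plus the $L^{d+1}(Q_1)$ norm of the source. Its constant depends only on the dimension, the ellipticity and the bounds on the coefficients. With (19), it gives for $\tau\ge1$
$$\sup_{\mathbb B_{1/2}(x)}g^\tau\le C\int_{\tau-1}^\tau\Phi_s\,ds+C\Big(\int_{\tau-1}^\tau\Phi_s\,ds\Big)^{1/(d+1)}.\tag{21}$$

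If $\lambda\to0$, then (18) shows that $\mathbb E\Phi_\tau\to0$. Claim (iii) follows from (19), (21), Jensen's inequality and a finite covering of $\mathbb B$.

For (iv), use Lemma 10 with $\varrho=\rho-2\Gamma^2\lambda$, so that $\Lambda(\tau)$ is comparable to $e^{\rho\tau}$. The process
$$\Lambda(\tau)\Phi_\tau+\tfrac32n\int_\tau^\infty\Lambda(s)\lambda(s)\,ds$$
is a nonnegative continuous supermartingale, so it is almost surely bounded. Hence $\Phi_\tau=O(e^{-\rho\tau})$. Apply (19) and (21) at countably many centers $x$. ∎

When $\kappa=0$, the supremum in (14) may be reached only at the boundary of the cube in $w$, and the optimal feedback there may be discontinuous. The value still converges.

**Theorem 12.** *Let Assumptions 1 and 8 hold with $\kappa=0$, and let $\int_0^\infty\lambda(\tau)\,d\tau<\infty$. There is a constant $C$ such that, for all $T\ge2$,*
$$\sup_x\frac1T\int_0^T\mathbb E[V(x)-v^\tau(x)]\,d\tau\le C\,\frac{\log T}T.$$
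*If $\lambda=0$, the same bound holds for $\sup_x(V-v^T)$ and $\sup_x(V-J(\cdot,u_T))$.*

*Proof.* Choose a Borel feedback $\tilde u$, with values in $\mathbb Q^n$, that attains the supremum in (14) within $1/T$. Define $\hat u$ by
$$\phi(\hat u)=(1-T^{-1})\phi(\tilde u)+T^{-1}\phi(u_0).$$
Concavity in $w$ gives $\hat\eta\le C/T$. Also $1-|\phi_i(\hat u_i)|\ge c/T$, so $|\hat u|\le C\log T$.

For $u_{0,i}\le s\le\hat u_i$, Assumption 1(ii) gives
$$\frac{\phi_i(\hat u_i)-\phi_i(s)}{\phi_i'(s)}\le\frac K{1+\phi_i(s)}\le C.$$
The opposite ordering is symmetric. Hence $\mathcal D(\hat u,u_0)\le C\log T$.

Apply Lemma 10 with $\delta=\beta$ and $\varrho=-2\Gamma^2\lambda$. Then $0<c\le\Lambda\le1$, and
$$c\beta\int_0^T\mathbb Eg^s(x)\,ds\le\Phi_0+\tfrac32n\int_0^\infty\lambda(s)\,ds+T\hat\eta\le C\log T.$$
The last assertion follows from Corollary 7. ∎

**Remark 13.** The admissible exponents $\rho$ in Theorem 11 depend only on $\beta$ and $\kappa$. The discount rate is a true limit, since (20) implies $V-v^\tau\ge e^{-\beta\tau}\inf(V-v^0)$.

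At a constant temperature $\lambda\le(\kappa-\rho)/(2\Gamma^2)$, the right side of (18) is at most $C_0e^{-\rho\tau}+3n\lambda/(2\rho)$. So the averaged loss from exploration is of order $\lambda$. The pointwise bound of Feng, Shao and Wang (2026) is of order $\sqrt\lambda$.

The Hölder bounds of Theorem 6 may grow with $T$, and we do not prove uniform convergence of $u_\tau$ or $v^\tau_{xx}$. We also do not prove contraction between two runs at a fixed positive temperature. Degenerate models, including the consumption–investment example of that paper, are outside Assumption 1.

## 5 Examples

### 5.1 Box constraints and uncertain volatility

Consider a generator $L_0+\sum_iw_iL_i$ with bounded Lipschitz coefficients, uniformly elliptic for $w\in[-1,1]^n$. Put $w_i=\tanh u_i$. Then $\gamma_i=2\tanh$ and $\Gamma=2$. Let
$$f(x,u)=F(x,\tanh u)-\kappa\sum_i\log\cosh u_i.\tag{22}$$
Suppose that $F$ is $C^2$ in $w$, that $F,\nabla_wF,\nabla^2_{ww}F$ are bounded, and that $F,\nabla_wF$ are uniformly Lipschitz in $x$. For $i\ne j$ we have $f_{u_iu_j}=F_{w_iw_j}\phi_i'\phi_j'$. So Assumption 1 holds, and Theorem 6 applies.

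If $F$ is concave in $w$, Assumption 8 holds with the constant $\kappa$ in (22). Indeed, the last term contributes $-\kappa\operatorname{diag}(1+\tanh^2u_i)$ to its left side.

For instance, take $d$ uncorrelated assets with variances uncertain in $[\underline s_i,\overline s_i]$, where $\underline s_i>0$. In logarithmic prices,
$$L^u=\frac12\sum_i\Big(\frac{\overline s_i+\underline s_i}2+\frac{\overline s_i-\underline s_i}2\tanh u_i\Big)(\partial_{x_ix_i}-\partial_{x_i}).$$
For a bounded Lipschitz dividend $f(x)$, the function $V$ is the upper price of the perpetual claim. By Theorem 12, the iteration at zero temperature computes $V$ uniformly with error $O(\log\tau/\tau)$. This holds in every dimension and for arbitrarily wide variance intervals.

### 5.2 General Bellman operators

Write $\xi=(v_x,v_{xx})$ and consider
$$\mathcal F(x,\xi)=\sup_\vartheta\big(f^\vartheta(x)+b^\vartheta(x)\cdot v_x+\tfrac12a^\vartheta(x):v_{xx}\big).$$
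The action set is arbitrary and no concavity is assumed. The coefficients are bounded and Lipschitz in $x$, uniformly in $\vartheta$, and $a^\vartheta\succeq\nu I$ for some $\nu>0$.

**Proposition 14.** *There are constant-coefficient operators $L_0,\dots,L_n$ with the following property. For all $R,\eta>0$, there is a reward (22) such that Assumptions 1 and 8 hold with $\phi_i=\tanh$ and some $\kappa>0$, and*
$$\big|\sup_u\mathbf H-\mathcal F\big|\le\eta\qquad\text{for all }x\text{ and }|\xi|\le R.$$
*For $R$ large enough, independently of $\eta$, the two value functions differ by at most $\eta/\beta$.*

*Proof.* The matrices $a^\vartheta(x)-\frac\nu2I$ lie in a compact subset of the open cone of positive definite matrices. So they lie in the convex hull of finitely many positive definite matrices $A_1,\dots,A_N$. With $n=N+d$, define
$$a(w)=\frac\nu2I+\sum_{j\le N}\frac{1+w_j}2A_j,\qquad b(w)=C\,(w_{N+1},\dots,w_n).$$
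This family is uniformly elliptic on $[-1,1]^n$. For $C$ large, it contains every pair $(a^\vartheta(x),b^\vartheta(x))$.

Put $l(w,\xi)=b(w)\cdot v_x+\frac12a(w):v_{xx}$ and
$$F(x,w)=\min_{|\xi|\le R}\big(\mathcal F(x,\xi)-l(w,\xi)\big),\qquad w\in\mathbb R^n.$$
The function $F$ is Lipschitz, and concave in $w$. For $|\xi|\le R$ we have $F+l\le\mathcal F$. If $w$ represents $(a^\vartheta(x),b^\vartheta(x))$, then $F(x,w)\ge f^\vartheta(x)$. Therefore
$$\max_{w\in[-1,1]^n}(F+l)=\mathcal F\qquad\text{for }|\xi|\le R.$$

Now mollify $F$ in $w$ and use (22) with a small $\kappa>0$. Since $F+l$ is uniformly Lipschitz in $w$ for $|\xi|\le R$, these changes move the supremum by at most $\eta$.

Finally, the value function for $\mathcal F$ belongs to $C_b^2$, by the result cited for (14). If $R$ exceeds its $C^2$ norm, it solves the new Bellman equation with error at most $\eta$. The comparison principle gives the bound $\eta/\beta$. ∎

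## References

Amid, E. and Warmuth, M. (2020). Reparameterizing mirror descent as gradient descent. *NeurIPS* 33.

Bai, Y., Chaintron, L.-P., Ren, Z. and Wang, S. (2026). Convex geometry of diffusion laws and gradient flows for stochastic control. arXiv:2610.03487.

Caffarelli, L. (1989). Interior a priori estimates for solutions of fully non-linear equations. *Ann. of Math.* 130.

Du, K. and Liu, J. (2019). On the Cauchy problem for stochastic parabolic equations in Hölder spaces. *Trans. Amer. Math. Soc.* 371.

Evans, L. C. (1982). Classical solutions of fully nonlinear, convex, second-order elliptic equations. *Comm. Pure Appl. Math.* 35.

Feng, Q., Shao, R. and Wang, G. (2026). Continuous policy and value iteration for stochastic control problems with inhomogeneous synchronous coupling. arXiv:2610.10744.

Feng, Q. and Wang, G. (2026). Continuous policy and value iteration for relaxed stochastic control problems and its convergence. arXiv:2506.08121.

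Friedman, A. (1964). *Partial Differential Equations of Parabolic Type*. Prentice-Hall.

Huang, Y.-J., Wang, Z. and Zhou, Z. (2025). Convergence of policy iteration for entropy-regularized stochastic control problems. *SIAM J. Control Optim.* 63.

Kerimkulov, B., Šiška, D. and Szpruch, Ł. (2020). Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions. *SIAM J. Control Optim.* 58.

Krylov, N. V. (1980). *Controlled Diffusion Processes*. Springer.

Krylov, N. V. (1983). Boundedly nonhomogeneous elliptic and parabolic equations. *Math. USSR-Izv.* 20.

Ladyženskaja, O., Solonnikov, V. and Ural'ceva, N. (1968). *Linear and Quasi-linear Equations of Parabolic Type*. AMS.

Lan, G. (2023). Policy mirror descent for reinforcement learning: linear convergence, new sampling complexity, and generalized problem classes. *Math. Program.* 198.

Li, Z., Wang, T., Lee, J. and Arora, S. (2022). Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. *NeurIPS* 35.

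Lieberman, G. (1996). *Second Order Parabolic Differential Equations*. World Scientific.

Liu, J., Li, W. and Wei, K. (2025). On the convergence of policy mirror descent with temporal difference evaluation. arXiv:2509.18822.

Reisinger, C., Stockinger, W. and Zhang, Y. (2023). Linear convergence of a policy gradient method for some finite horizon continuous time control problems. *SIAM J. Control Optim.* 61.

Safonov, M. V. (1989). On the classical solution of nonlinear elliptic equations of second order. *Math. USSR-Izv.* 33.

Sethi, D., Šiška, D. and Zhang, Y. (2025). Entropy annealing for policy mirror descent in continuous time and space. arXiv:2405.20250.

Vieillard, N., Kozuno, T., Scherrer, B., Pietquin, O., Munos, R. and Geist, M. (2020). Leverage the average: an analysis of KL regularization in reinforcement learning. *NeurIPS* 33.

Wang, L. (1992). On the regularity theory of fully nonlinear parabolic equations: II. *Comm. Pure Appl. Math.* 45.

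Zhou, M. and Lu, J. (2023). A policy gradient framework for stochastic optimal control problems with global convergence guarantee. arXiv:2302.05816.

arXiv:2612.14350. A proximal gradient algorithm for entropy-regularized stochastic control: a convergence rate analysis.

arXiv:2612.40236. Policy iteration convergence for exploratory stochastic control with controlled diffusion.

arXiv:2612.43583. Infinite-horizon policy iteration for controlled diffusions with unbounded coefficients.
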